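# Diagnosability of Discrete-Event Systems with Many Unreliable Sensors: A Classification of Independent Sensor Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Yin and Li showed that diagnosability under a linear temporal logic (LTL) sensor constraint can be verified in time polynomial in the plant and exponential in the constraint. When each sensor has its own constraint, this bound is exponential in the number $n$ of sensors. We determine when the exponential can be avoided, for independent sensors with transition-dependent outputs. We introduce a decidable property of sensor constraints, called *splice closure*, and give a verification procedure that treats splice-closed sensors one at a time. Their costs add instead of multiplying. We then classify every fixed finite library of LTL or $\omega$-regular sensor types. If all types are splice-closed, verification is NL-complete or P-complete. Otherwise it is coNP-hard, and the factor $2^{O(n)}$ cannot be reduced to $2^{o(n)}$ under the Exponential Time Hypothesis. For a subclass containing the usual failure models, we also decide between coNP-completeness and PSPACE-completeness. In particular, permanent failures are coNP-complete, and $K$-loss diagnosability is PSPACE-complete already for $K=1$.

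## I. Introduction

### A. Background and Motivation

A discrete-event system is diagnosable if every fault is eventually revealed by the observations [3]. With unreliable sensors, the answer depends on what is assumed about their failures. Dong, Yin and Li [1] express this assumption by an LTL formula $\varphi$. Their main theorem reduces $\varphi$-diagnosability to a cycle search in a structure with at most $4|Q|^2|X|^2$ states. Here $Q$ is the state set of the plant, and $X$ is that of a Büchi automaton for the whole of $\varphi$.

In every application in [1], $\varphi$ is a conjunction with one constraint per sensor or channel. Each conjunct may be simple, yet the bound on $|X|$ is exponential in their number. This paper asks for which kinds of sensors this growth is necessary.

### B. Literature Review

With reliable sensors, diagnosability is verified in polynomial time by synchronizing two copies of the plant [4], [5], and the problem is NL-complete [11]. Specific procedures exist for nondeterministic outputs [6], intermittent failures [7], permanent failures [8], their combination [9], and bounded consecutive losses [10]. Output fairness is treated in [2] using state estimates, whose number can be exponential in the plant. Hardness is known when the number of observers grows [12] or the plant is a Petri net [11]. Here there is one observer, and the plant is an explicit automaton.

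The closest algorithmic work concerns fairness in model checking. Emerson and Lei [13] handle conjunctions of strong fairness (Streett) conditions in polynomial time and prove NP-completeness for general Boolean combinations; see also [14], [15]. These conditions refer only to the set of states or transitions that recur. Our procedure extends their iterative deletion scheme to constraints that also depend on the order of the readings.

Several other ideas are borrowed. Classifying a problem by a fixed library of constraints follows Schaefer [19]. Lemma 3 is related to the known agreement of generic and almost-sure behavior for $\omega$-regular properties [16]. Storing bits in small automata goes back to Kozen [17], and an algebraic form of this idea appears in [18]. We are not aware of an earlier classification of sensor constraints.

### C. Approach and Contributions

We describe each sensor by its *type*, the set of mode sequences it may produce over its successive uses. Our results are as follows.

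1. **A stronger verification theorem.** Theorem 1 allows an arbitrary LTL constraint, as in [1], together with any number of splice-closed sensors. The running time depends on the sum of the sizes of the automata for these sensors, rather than their product.
2. **Optimality of the class.** Theorem 2 places every fixed library of independent $\omega$-regular sensor types in one of three decidable cases: NL-complete, P-complete or coNP-hard. Unless P = NP, verification is polynomial exactly when all types are splice-closed.
3. **Exact complexity of the usual models.** Theorem 3 splits the hard case into coNP-complete and PSPACE-complete for *basic* types. These include all prefix-independent types and all sensor types considered in [1].

For hard libraries containing non-basic types, we prove coNP-hardness and membership in PSPACE, but do not determine the exact class.

### D. Organization

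Section II fixes notation, and Section III defines sensor types. Section IV introduces splice closure. Section V states the three theorems, which Section VI applies to concrete sensors. Section VII concludes. The lemmas and theorems are proved in the Appendix.

## II. Preliminaries

### A. Diagnosability under Sensor Constraints

We use the model of [1], [6]. The plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with fault events $\Sigma_F$. It is live, meaning that every state has an outgoing transition. Each transition $(q,\sigma)$ has a nonempty set $\mathcal O(q,\sigma)\subseteq\Delta\cup\{\varepsilon\}$ of possible outputs.

An *extended event* is a triple $(q,\sigma,o)$ with $o\in\mathcal O(q,\sigma)$, and $m$ denotes the number of such triples. An *extended string* is a run from $q_0$ written as a sequence of extended events. Its output is the concatenation of their outputs. It is *faulty* if it contains a fault event, and *normal* otherwise. An infinite extended string is *compatible* if it satisfies the sensor constraint $\varphi$.

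**Definition 1** ([1]). The plant is *not $\varphi$-diagnosable* if some compatible faulty string $s$ has the following property: every finite prefix of $s$ has the same output as a normal finite prefix of some compatible string. Otherwise it is *$\varphi$-diagnosable*.

### B. Regular Languages of Infinite Words

For $S\subseteq A^\omega$, let $\mathrm{Pre}(S)$ be its set of finite prefixes. Let $\mathrm{cl}(S)$ be the set of infinite words whose finite prefixes all lie in $\mathrm{Pre}(S)$. The set $S$ is *prefix-independent* if $u\alpha\in S\Leftrightarrow\alpha\in S$ for all $u\in A^*$ and $\alpha\in A^\omega$.

We use the following standard facts [20].

- **(R1)** The $\omega$-regular languages are effectively closed under Boolean operations, and their emptiness is decidable. Every nonempty one contains an ultimately periodic word. If $S$ is $\omega$-regular, the infinite words that a given morphism maps into $S\cup\mathrm{Pre}(S)$ form an effectively $\omega$-regular set.
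- **(R2)** For $\omega$-regular $S$, one can compute a morphism $h$ from $A^*$ onto a finite monoid, with $h^{-1}(1)=\{\varepsilon\}$, that has the following property. For nonempty words $u_k$, whether $u_1u_2\cdots\in S$ depends only on the sequence $h(u_1),h(u_2),\dots$. Consequently, whether $u\in\mathrm{Pre}(S)$ depends only on $h(u)$.
- **(R3)** (Ramsey.) Every infinite set of cut points in a word has an infinite subset such that all factors between its points have the same idempotent image under $h$. Every sufficiently large finite set of cut points contains two that enclose a factor with idempotent image.
- **(R4)** In a finite monoid $N$, write $f\preceq e$ if $f\in NeN$. If $e,f$ are idempotents with $e\preceq f\preceq e$, then $e=ab$ and $f=ba$ for some $a,b\in N$.

The size $|\mathcal B|$ of a Büchi automaton counts states and transitions. For standard complexity results, see [22]. The Exponential Time Hypothesis (ETH) implies that 3-SAT with $k$ clauses cannot be solved in time $2^{o(k)}$ [21].

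## III. Description of Independent Sensors by Types

### A. Sensor Types

**Definition 2** (Sensor type). A *type* is a nonempty $\omega$-regular set $S\subseteq A^\omega$, where $A$ is a finite set of *modes* and each mode occurs in some word of $S$. A finite or infinite word is *admissible* if it lies in $S\cup\mathrm{Pre}(S)$.

A plant is equipped with $n$ sensors of types $S_i\subseteq A_i^\omega$. Each transition is read by at most one sensor, and each sensor reads at least one transition. If sensor $i$ reads $(q,\sigma)$, a given surjection $\mathcal O(q,\sigma)\to A_i$ assigns a mode to each output. An extended string $s$ thus determines the sequence $\pi_i(s)$ of modes of sensor $i$. The constraint is

$$\varphi_{\rm sens}:\qquad \pi_i(s)\text{ is admissible for }S_i,\quad i=1,\dots,n .$$

Finite prefixes are allowed because the plant may stop using a sensor.

If $S_i$ is LTL-definable, its admissible words are first-order definable. Restricting the quantifiers to the uses of sensor $i$, and translating back to LTL [23], expresses the $i$th conjunct. For a fixed finite library of LTL types, $\varphi_{\rm sens}$ is therefore a constraint in the sense of [1], with $O(n)$ operators.

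**Example 1.** Let mode $0$ mean "delivered" and mode $1$ mean "lost". Intermittent failure is the type $\{0,1\}^\omega$. Permanent failure is $0^\omega\cup0^*1^\omega$. The $K$-loss type consists of the words without a factor $1^{K+1}$.

For a fixed finite set $\mathcal L$ of types, $\mathrm{DIAG}(\mathcal L)$ is the following problem: given a plant with any number of sensors of types in $\mathcal L$, decide whether it is $\varphi_{\rm sens}$-diagnosable.

### B. Sensor Graphs

A *sensor graph* is a finite directed multigraph with initial vertices and *target* edges. Each edge is either *idle* or labeled $(i,a)$ with $a\in A_i$. Projections $\pi_i$ are defined for paths as they are for strings. A path is *admissible* if all its projections are. A *witness* is an admissible infinite path from an initial vertex that traverses target edges infinitely often.

We use the twin construction of [1], [4], [5]. Let $T_1,T_2$ be finite graphs with initial vertices, whose edges carry outputs. The vertices of $T_1\|T_2$ are pairs of vertices. In one step, either both components take edges with the same nonempty output, or one component takes an edge with empty output.

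**Lemma 1.** Let $s$ be an infinite initial path of $T_1$. Every finite prefix of $s$ has the output of a finite initial path of $T_2$ if and only if $s$ is the first component of an initial path of $T_1\|T_2$.

**Lemma 2.** The following constructions can be done in logarithmic space.

1. Given a plant with types $S_1,\dots,S_n$, construct a sensor graph of size $O(m^2)$, with types $S_1,\dots,S_n,\mathrm{cl}(S_1),\dots,\mathrm{cl}(S_n)$, that has a witness exactly when the plant is not $\varphi_{\rm sens}$-diagnosable.
2. Given a sensor graph in which all edges are targets, construct a plant with the same sensors that is not $\varphi_{\rm sens}$-diagnosable exactly when the graph has a witness.

## IV. Splice-Closed Sensor Types

In this section $S$ is prefix-independent, so every finite word is admissible. Call a finite word $w$ *good* if $w=\varepsilon$ or $w^\omega\in S$. Note that $xy$ is good exactly when $yx$ is good.

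Four finite words $x_0,x_1,y_0,y_1$ define four *blocks* $x_iy_j$. A block is *matched* if $i=j$, and it is a *clash* if $(i,j)=(0,1)$. These terms refer to the indices, even when some of the words coincide.

**Definition 3** (Splice closure). A type is *splice-closed* if it is prefix-independent and satisfies the following condition. Whenever $x_0y_0$ and $x_1y_1$ are good, an infinite product of independently and uniformly chosen blocks is admissible with probability one.

Intuitively, two permitted periodic behaviors can be cut and recombined at random without violating the constraint. Probability is used only to state this condition; the sensors remain nondeterministic.

There are two obstructions to splice closure.

**Definition 4.** A *conflict* is a pair of nonempty good words $u,v$ such that no infinite product of them that uses both infinitely often lies in $S$.

A *limit latch* is a tuple $(x_0,x_1,y_0,y_1)$, with $x_0,x_1$ nonempty, such that:

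- every infinite product of matched blocks lies in $S$;
- no product of blocks with infinitely many clashes lies in $S$.

Below, $\Gamma$ is a finite strongly connected multigraph with at least one edge, whose edges are labeled by words in $A^*$. A closed path is good if its label is good. A nonempty closed path $c$ is a *guarantee* if every infinite path of $\Gamma$ containing $c$ infinitely often has an admissible label.

**Lemma 3.** Suppose $S$ has no limit latch. If a good closed path traverses every edge of $\Gamma$, then $\Gamma$ has a guarantee.

**Lemma 4.** For a prefix-independent type $S$, the following are equivalent.

1. $S$ is splice-closed.
2. $S$ has neither a conflict nor a limit latch.
3. Every $\Gamma$ in which each edge lies on a good closed path has a guarantee.

Guarantees for different sensors can be traversed one after another. This is why splice-closed sensors can be checked separately.

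**Example 2.** Write $\Box\Diamond w$ for "the factor $w$ occurs infinitely often". Every finite conjunction of such conditions is splice-closed, because a random product almost surely contains every power of each matched block infinitely often. This covers output fairness, and also requirements such as $\Box\Diamond000$ (three consecutive deliveries recur).

**Example 3.** The type $\Box\Diamond11\to\Box\Diamond00$ is splice-closed. Almost surely, every finite product of blocks recurs. It therefore suffices to show that if no product contains $00$, then none contains $11$.

If no product contains $00$, the two good matched blocks alternate cyclically, so each has as many zeros as ones. Any product can be extended to one that uses all four blocks equally often, and this extension is balanced as well. A balanced cyclic word without $00$ has no $11$.

In contrast, $\Box\Diamond11\to\Box\Diamond000$ has the limit latch $x_0=01$, $x_1=010$, $y_0=01$, $y_1=1$.

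## V. Verification of $\varphi$-Diagnosability

### A. Verification Structure

Let $\varphi=\varphi_0\wedge\varphi_{\rm sens}$. Here $\varphi_0$ is an arbitrary LTL constraint with Büchi automaton $\mathcal B_0$. The types $S_1,\dots,S_n$ are splice-closed and are given by Büchi automata $\mathcal B_1,\dots,\mathcal B_n$.

**Definition 5** (Core). A set $C$ of edges of a sensor graph is *stable* if each of its edges lies on a cycle in $C$ and, for each sensor $i$, on a closed path in $C$ whose $i$th projection is good. This closed path may depend on $i$. A union of stable sets is stable, and the largest stable set is the *core*.

Let $T$ be the product of $G$, a flag recording whether a fault has occurred, and $\mathcal B_0$, as in [1]. Its edges carry extended events, and hence outputs and sensor labels. An edge is *accepting* if it enters a state whose $\mathcal B_0$-component is accepting. A state is *feasible* if it can reach an accepting edge of the core of $T$.

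Let $T_N$ be the restriction of $T$ to normal feasible states, and put $V=T\|T_N$. Only the first component contributes sensor labels to $V$. An edge of $V$ is a target if its first component takes an accepting edge into a faulty state. None of $\mathcal B_1,\dots,\mathcal B_n$ is a factor of $V$.

### B. Checking Diagnosability

**Theorem 1.** Let $\varphi=\varphi_0\wedge\varphi_{\rm sens}$, with all sensor types splice-closed. Then $G$ is not $\varphi$-diagnosable if and only if the core of $V$ contains a reachable target edge. This can be decided in time

$$O\Big(m^4|\mathcal B_0|^4\Big(1+\sum_{i=1}^n|\mathcal B_i|\Big)\Big).$$

For $n=0$, the core consists of the edges on cycles, and the condition reduces to that of [1, Theorem 2]. For $\varphi_0=\mathtt{true}$ and types given by LTL formulas $\psi_i$ over fixed mode sets, the dependence on the formulas is $\sum_i2^{O(|\psi_i|)}$. The corresponding bound in [1] is $\prod_i2^{O(|\psi_i|)}$.

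**Example 4.** Take two sensors of type $\Box\Diamond0$ and two cycles through a common vertex, labeled $(1,1)$ and $(1,0)(2,1)$. No closed path using the second cycle is good for sensor 2, so that cycle is deleted. The first cycle then fails for sensor 1, and the core is empty. If a third cycle labeled $(2,0)$ is added, all edges belong to the core.

### C. Classification of Sensor Libraries

Call a type *eventually free* if it equals $A^*B^\omega$ for some nonempty $B\subseteq A$. Its good words are those in $B^*$, so it is splice-closed.

**Theorem 2.** Let $\mathcal L$ be a fixed finite set of types.

1. If every type is eventually free, $\mathrm{DIAG}(\mathcal L)$ is NL-complete.
2. If every type is splice-closed and some type is not eventually free, $\mathrm{DIAG}(\mathcal L)$ is P-complete.
3. If some type is not splice-closed, $\mathrm{DIAG}(\mathcal L)$ is coNP-hard. Under ETH, it cannot be solved in time $2^{o(n)}m^{O(1)}$.

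The problem is always in PSPACE and solvable in time $2^{O(n)}m^{O(1)}$. Given LTL formulas or Büchi automata for the types, one can decide which case holds.

Thus, under ETH, the dependence on the number of sensors is either polynomial or fully exponential.

### D. Exact Complexity in the Hard Case

A type is *stationary* if it has the form $X\cap F$, where $X$ consists of the words avoiding a set of finite factors and $F$ is prefix-independent. Such a type combines a time-invariant safety rule with a long-run assumption. A type $S$ is *recurrent* if some word containing every mode has all its powers in $\mathrm{Pre}(S)$.

**Definition 6.** A type is *basic* if it is stationary and recurrent, or if it is LTL-definable and the number of mode changes in its words is bounded.

**Lemma 5.** Every prefix-independent type is basic. So is every stationary LTL-definable type with two modes.

**Theorem 3.** Let $\mathcal L$ be a fixed finite set of basic types, not all splice-closed. Then $\mathrm{DIAG}(\mathcal L)$ is PSPACE-complete if $\mathcal L$ contains

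- a stationary recurrent type that is not prefix-independent, or
- a prefix-independent type with a limit latch.

Otherwise it is coNP-complete.

## VI. Applications of the Classification

### A. Standard Sensor Types

Each row gives the complexity for a library containing one type with modes $\{0,1\}$.

| Sensor behavior | Type | Complete for |
|---|---|---|
| Intermittent failures | $\mathtt{true}$ | NL |
| Losses eventually stop | $\Diamond\Box0$ | NL |
| No permanent failure | $\Box\Diamond0$ | P |
| Output fairness | $\Box\Diamond0\wedge\Box\Diamond1$ | P |
| Example 3, first type | $\Box\Diamond11\to\Box\Diamond00$ | P |
| Permanent failures | $\Box(1\to\Box1)$ | coNP |
| Mode eventually settles | $\Diamond\Box0\vee\Diamond\Box1$ | coNP |
| $K$-loss, fixed $K\ge1$ | no factor $1^{K+1}$ | PSPACE |
| Dwell time, fixed $k\ge2$ | no factor $10^j1$ or $01^j0$ with $1\le j<k$ | PSPACE |
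| Example 3, second type | $\Box\Diamond11\to\Box\Diamond000$ | PSPACE |

The first five rows follow from Theorem 2 and Examples 2 and 3. The others follow from Theorem 3.

Permanent failure is not prefix-independent and has at most one mode change. The settling type has the conflict $(0,1)$. It has no limit latch, since the two matched blocks would have to be powers of the same letter. The $K$-loss and dwell-time types are stationary and recurrent, but not prefix-independent. The last type has the latch of Example 3.

### B. Sensors That Only Lose Observations

Several scenarios in [1] allow an event $\sigma$ to output only $\sigma$ or $\varepsilon$. The remark after the proof of Lemma 2 shows that our lower bounds for permanent failures, output fairness and $K$-loss hold in the exact formulations of [1]. In particular, centralized $K$-loss diagnosability is PSPACE-complete even when every channel has loss bound 0 or 1.

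For output fairness, Theorem 1 gives polynomial time even with arbitrarily many outputs per transition, since $\bigwedge_{a\in A}\Box\Diamond a$ has a Büchi automaton of size $O(|A|^2)$. This special case can also be solved by applying a Streett emptiness test [13] to the twin plant.

The dwell-time lower bound does need transition-dependent sensors. In the event-based formulation of [1], losing every occurrence of every unreliable event is admissible. Moreover, erasing those events from two equal observations leaves them equal. That formulation is therefore equivalent to ordinary diagnosability with the unreliable events made unobservable.

## VII. Conclusion

For independent sensors from a fixed library, splice closure is the exact boundary of polynomial-time diagnosability verification, unless P = NP. Within this class the sensors can be checked one at a time. Outside it, the exponential dependence in [1] is unavoidable under ETH. The exact complexity class of hard libraries with non-basic types remains open.

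## Appendix

### Proof of Lemma 1

The "if" direction follows from the definition of $T_1\|T_2$.

For the converse, suppose first that the output of $s$ is finite. Then some finite initial path of $T_2$ has this whole output.

If the output is infinite, say $o_1o_2\cdots$, consider the sequences $(p_0,\dots,p_k)$ of vertices of $T_2$ in which $p_0$ is initial and $p_j$ is reachable from $p_{j-1}$ with output $o_j$. They form an infinite, finitely branching tree. König's lemma gives an initial path of $T_2$ with the output of $s$.

In either case, interleave this path with $s$, synchronizing on nonempty outputs. ∎

### Proof of Lemma 2

*Part 1.* A finite extended string $w$ is a prefix of a compatible string exactly when $\pi_i(w)\in\mathrm{Pre}(S_i)$ for all $i$. Necessity is clear. For sufficiency, extend each $\pi_i(w)$ to a word of $S_i$. Continue the live plant forever, using surjectivity to choose outputs with the prescribed modes.

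Let $\tilde G$ be the graph of extended events with a fault flag, and let $G_N$ be its normal part. Take $\tilde G\|G_N$. The first copy uses sensors of types $S_i$, and the second uses separate sensors of types $\mathrm{cl}(S_i)$. Subdivide joint moves so that each edge has at most one label. The targets are the moves of the first copy into faulty states.

A path of the second copy is admissible exactly when all its finite prefixes are prefixes of compatible strings. These paths are those of the product of $G_N$ with deterministic automata for the sets $\mathrm{Pre}(S_i)$, restricted to accepting states. Lemma 1, with this product as $T_2$, proves the claim.

*Part 2.* Let $H$ be the graph. From the initial plant state, an unobservable fault leads to a hub. The hub has a loop with output "idle". For each $i$, it also has a loop read by sensor $i$, with outputs $(i,a)$ for $a\in A_i$, where output $(i,a)$ has mode $a$.

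Unobservable normal events lead from the initial plant state to the initial vertices of a copy of $H$. Each edge of this copy has its own event, is read by no sensor, and outputs its label. For liveness, each vertex of the copy gets a loop with a fresh output $\bot$.

The outputs of compatible faulty strings are exactly the infinite label sequences with admissible projections. Normal strings are unconstrained. By König's lemma, all prefixes of such a sequence are outputs of normal strings exactly when the sequence labels an infinite initial path of $H$. ∎

**Remark (lossy outputs).** For modes $\{0,1\}$, replace the hub loop of sensor $i$ by a reliable event $r_i$ followed by an event $\sigma_i$. The latter outputs $\sigma_i$ in mode 0 and $\varepsilon$ in mode 1. In the copy of $H$, enter each edge by its own unobservable event, and spell $(i,0)$ as $r_i\sigma_i$ and $(i,1)$ as $r_i$, using reliable transitions. Infinite observations decode uniquely, so Part 2 still holds. This gives the transition-based formulations of permanent failure and output fairness in [1].

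In the $K$-loss formulation of [1], the occurrences of $\sigma_i$ in the normal copy may also be lost. This only lets a path of $H$ match a sequence obtained from its label by changing some zeros to ones. If that sequence satisfies the loss bounds, so does the label of the path. Hence the reduction remains correct.

### Proof of Lemma 3

The claim is trivial if all labels are empty, so assume otherwise. Take $h$ from (R2), and apply it to paths through their labels. Fix a vertex $p$, and let $N$ be the monoid of images of closed paths at $p$.

Call an idempotent *full* if it is the image of a good closed path at $p$ that traverses every edge. One exists: rotate the given path and take a suitable power. Choose a $\preceq$-minimal full idempotent $e=h(c)$, with $c$ such a path.

Call a finite path *tolerated* if it is a factor of a closed path at $p$ with image $e$. Every edge is tolerated. We claim that every finite path is.

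Otherwise, let $\rho a$ be a shortest path that is not tolerated, where $a$ is its last edge. There are closed paths $\alpha\rho\beta$ and $\alpha'a\beta'$ at $p$ with image $e$. Put

$$x_0=c\alpha\rho,\qquad y_0=\beta,\qquad x_1=c\alpha',\qquad y_1=a\beta'. \tag{1}$$

Both $x_0$ and $x_1$ end at the source of $a$, so all four blocks are closed paths at $p$. Matched blocks have image $e$. By (R2), every infinite product of matched blocks has its label in $S$.

Suppose a product with infinitely many clashes has its label in $S$. Cut after every clash and apply (R3). By prefix independence and (R2), we obtain a good closed path $d$ with idempotent image, which is a product of blocks including a clash. Since $d$ begins with $c$, its image is full and $h(d)\preceq e$. Minimality gives $e\preceq h(d)$. Hence $d$ is tolerated, and so is its factor $\rho a$, a contradiction.

The labels of (1) therefore form a limit latch. This is excluded by hypothesis, which proves the claim.

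Now take an infinite path containing $c$ infinitely often, and cut at the starts of disjoint occurrences. By (R3), it has a suffix $d_1d_2\cdots$ in which all $d_k$ are closed at $p$, begin with $c$, and have the same idempotent image $f$. Then $f\preceq e$. Also $e\preceq f$, because $d_1$ is tolerated.

By (R4), there are closed paths $\gamma,\eta$ at $p$ with $h(\gamma\eta)=e$ and $h(\eta\gamma)=f$. The path $\gamma\eta$ is good, so $\eta\gamma$ is good. By (R2), the label of $d_1d_2\cdots$ lies in $S$. By prefix independence, $c$ is a guarantee. ∎

### Proof of Lemma 4

We first record a consequence of (R1) for prefix-independent types.

> **(∗)** If an infinite path has an admissible label, and $C$ is the set of edges it uses infinitely often, then some good closed path traverses exactly the edges of $C$.

Indeed, the paths with these two properties form a nonempty $\omega$-regular set. Take the period of an ultimately periodic member.

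$(1\Rightarrow2)$ A limit latch violates Definition 3, since a random product almost surely has infinitely many clashes. A conflict violates it with $x_0=u$, $x_1=v$ and $y_0=y_1=\varepsilon$.

$(2\Rightarrow3)$ Choose a nonempty good closed path $c$ with a maximal edge set. Suppose it misses an edge. By strong connectivity, it misses an edge leaving one of its own vertices. Let $d$ be a good closed path through that edge, and rotate both paths to start at the common vertex.

If either label is empty, then $cd$ is good. Otherwise, since there is no conflict, some infinite product using both $c$ and $d$ infinitely often has its label in $S$. Then (∗) gives a good closed path covering both. Each case contradicts maximality. Thus $c$ traverses every edge, and Lemma 3 applies.

$(3\Rightarrow1)$ Take two vertices, with edges labeled $x_0,x_1$ in one direction and $y_0,y_1$ in the other. If both matched blocks are good, this graph has a guarantee. A random product traverses it infinitely often with probability one. ∎

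### Proof of Theorem 1

We first prove a claim about any sensor graph with splice-closed types.

> An admissible infinite path from a vertex $p$ can traverse a given edge $a$ infinitely often if and only if $a$ belongs to the core and is reachable from $p$.

Given such a path, apply (∗) to each sensor. This shows that the edges used infinitely often form a stable set.

Conversely, let $\Gamma$ be the strongly connected component of the core that contains $a$. Every closed path of the core through an edge of $\Gamma$ stays in $\Gamma$. By Lemma 4, $\Gamma$ has a guarantee $c_i$ for each sensor $i$. Go from $p$ to $\Gamma$, and repeat forever a closed path containing $a,c_1,\dots,c_n$. Every projection is admissible, which proves the claim.

Apply the claim to $T$. A state is feasible exactly when it starts an admissible path with infinitely many accepting edges. Admissibility is unaffected by finite prefixes. Hence the finite initial paths of $T_N$ spell exactly the normal prefixes of $\varphi$-compatible strings.

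The compatible faulty strings are spelled by the admissible initial paths of $T$ that take accepting edges into faulty states infinitely often. By Lemma 1, $G$ is not $\varphi$-diagnosable exactly when $V$ has a witness. The claim, applied to $V$, gives the stated condition.

To compute a core, start with all edges and repeatedly delete those that violate Definition 5. No edge of the core is ever deleted, and the final set is stable.

To test sensor $i$ on the current set $C$, remove the unreachable states of $\mathcal B_i$. Form $C\times\mathcal B_i$, in which $\mathcal B_i$ moves only on edges of sensor $i$. An edge lies on a closed path with good $i$th projection exactly when one of the following holds.

- It lies on a cycle of $C$ with no edge of sensor $i$.
- A copy of it lies inside a strongly connected component of the product that contains an accepting state and an edge of sensor $i$.

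The first case accounts for empty projections. In the second case, a closed path covering the component has a nonempty projection $w$. The word $w^\omega$ is accepted from a reachable state, so $w$ is good by prefix independence. Conversely, an accepting run over the repetition of a good closed path with nonempty projection eventually stays in such a component.

A round therefore takes time linear in the size of the graph times $1+\sum_i|\mathcal B_i|$. Every round but the last deletes an edge. Since $T$ and $V$ have size $O(m^2|\mathcal B_0|^2)$, the bound follows. ∎

### Hardness from Latches

In the reductions below, all edges are targets and Lemma 2(2) is applied at the end. To *feed* a word to a sensor means to traverse an idle edge followed by a path spelling that word on the sensor.

A *safety latch* is a tuple $(z,x_0,x_1,y_0,y_1)$ with the following property. For every finite product $w$ of blocks, $zw\in\mathrm{Pre}(S)$ if all blocks are matched, and $zw\notin\mathrm{Pre}(S)$ if some block is a clash.

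**Lemma 6.** Suppose $S$ has a safety latch, or is prefix-independent and has a limit latch. Then $\mathrm{DIAG}(\{S\})$ is PSPACE-hard. Under ETH, it has no $2^{o(n)}m^{O(1)}$ algorithm.

*Proof.* Consider deterministic programs with finite control and $r$ Boolean registers, initially zero. An instruction reads one register. Depending on the value read, it overwrites that register and changes the control state. Acceptance is PSPACE-hard, by simulating a space-bounded Turing machine with its head position stored in the control.

We may assume that the program halts from *every* configuration. To ensure this for a program with $\ell$ control states, add a counter of $r+\lceil\log_2\ell\rceil+1$ bits. Increment it after each original instruction, and reject on overflow.

By trying all assignments, such a program decides a 3-SAT instance with $k$ clauses using $O(k)$ registers and polynomial size. Both conclusions will therefore follow from a polynomial reduction that uses two sensors per register.

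Use the control graph of the program, allowing either value at each read. Initially, feed $zx_0$ to the first sensor of each register and $zx_1$ to the second. For a limit latch, take $z=\varepsilon$. A step that reads $b$ and writes $b'$ feeds

$$y_bx_{b'}\ \text{ to the first sensor},\qquad y_{1-b}\,x_{1-b'}\ \text{ to the second}.$$

A correct read completes a matched block on both sensors. An incorrect read completes a clash on one of them. The rejecting state has no outgoing edge.

*Safety latch.* Give the accepting state an idle loop. A witness has no incorrect read, so it follows the true run, which must accept. Conversely, along an accepting run each sensor receives a prefix of a word consisting of $z$ and matched blocks. Such a prefix is admissible.

*Limit latch.* From the accepting state, read each register, overwrite it with zero, and return to the initial control state. If the program accepts, repeating its run gives only matched blocks, and hence a witness.

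Conversely, a witness has only finitely many incorrect reads. After the last one, it follows the program from some configuration. That computation halts, and it cannot reject because the witness is infinite. The witness therefore performs a complete reset and then follows the true run from the initial configuration. This run must also accept. ∎

### Proof of Theorem 2

*General upper bounds.* Take the graph of Lemma 2(1). Form its product with one fixed-size Büchi automaton per sensor, which accepts the label sequences whose projection on that sensor is admissible. Existence of a witness is generalized Büchi nonemptiness for a graph of size $2^{O(n)}m^2$. It can be decided in time polynomial in this size. It can also be decided in polynomial space, by guessing a lasso and applying Savitch's theorem.

*Decidability of the cases.* Prefix independence and eventual freeness are finitely many equivalence tests between $\omega$-regular languages. By (R2), whether given words form a conflict or a limit latch depends only on their images under $h$. There are thus finitely many candidates, each of which can be tested using (R1). Now apply Lemma 4.

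*Case 1.* Let $S_i=A_i^*B_i^\omega$, so that $\mathrm{cl}(S_i)=A_i^\omega$. A witness exists exactly when some reachable cycle contains a target and uses only modes from the sets $B_i$ in the first copy. This condition is in NL. For hardness, take an instance of reachability in an acyclic graph, make all edges idle, and add a loop at the destination. Finally, NL is closed under complement.

*Case 2.* Theorem 1 gives membership in P. For hardness, let $S\in\mathcal L$ not be eventually free, and let $B$ be the set of modes that occur in good words.

By (∗), $B\neq\emptyset$ and $S\subseteq A^*B^\omega$. The inclusion is strict, so (R1) gives a word $u\in B^+$ that is not good. Apply Lemma 4 to the one-vertex graph with a loop for each mode in $B$. This gives $v\in B^+$ such that every word of $B^\omega$ containing $v$ infinitely often lies in $S$.

We reduce from the monotone circuit value problem. Introduce the following requirements $g\Rightarrow D$, where $g$ is a gate and $D$ is a set of gates:

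- for an AND gate $g$, the requirement $g\Rightarrow\{g'\}$ for each input $g'$;
- for an OR gate $g$, the requirement $g\Rightarrow D$, where $D$ is its set of inputs;
- for every gate $g$ other than the output, the requirement $g\Rightarrow\{\text{output}\}$.

Each requirement has its own sensor. The graph has one cycle through the initial vertex for each gate except the false inputs. The sensor of $g\Rightarrow D$ is fed $u$ by the cycle of $g$, and $v$ by the cycles of the gates in $D$.

For an infinite path, let $R\ne\emptyset$ be the set of gates whose cycles recur. The projection on the sensor of $g\Rightarrow D$ is admissible exactly when $g\notin R$ or $D\cap R\ne\emptyset$. If all these conditions hold, then $R$ contains the output, and all gates in $R$ are true by induction on depth. Conversely, if the output is true, repeating the cycles of all true gates gives a witness. As P is closed under complement, the problem is P-hard.

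*Case 3.* Let $S\in\mathcal L$ not be splice-closed. If it is prefix-independent and has a limit latch, apply Lemma 6. By Lemma 4, three possibilities remain. For each, we reduce 3-SAT with $k$ clauses to the existence of a witness, using at most $3k$ sensors. This proves both lower bounds.

(a) *$\mathrm{Pre}(S)\ne A^*$.* Choose $w\in\mathrm{Pre}(S)$ and a mode $a$ with $wa\notin\mathrm{Pre}(S)$. Since $a$ occurs in a word of $S$, there is $w'$ with $w'a\in\mathrm{Pre}(S)$.

Use one sensor per literal occurrence. In a first phase, the path chooses a value for each variable. It feeds $w'$ to the occurrences made true and $w$ to those made false. In a second phase, it chooses one occurrence in each clause and feeds it $a$. It then idles forever. The path is admissible exactly when all chosen occurrences are true.

(b) *$\mathrm{Pre}(S)=A^*$, but $S$ is not prefix-independent.* For some $u$, the sets $S$ and $\{\alpha:u\alpha\in S\}$ differ. By (R1), they differ on an ultimately periodic word. Hence there are $w,w'$ and $t\neq\varepsilon$ with $w't^\omega\in S$ and $wt^\omega\notin S$.

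Use the construction of (a), but feed $t$ in place of $a$ and repeat the second phase forever. In a witness, every clause has an occurrence that is chosen infinitely often, and this occurrence must be true. Conversely, always choosing true occurrences gives a witness, since all finite projections are admissible.

(c) *$S$ is prefix-independent and has a conflict $(u,v)$.* Use one sensor per variable. The path visits the clauses cyclically and chooses a literal in each. It feeds the sensor of that variable $u$ for a positive literal and $v$ for a negative one. The path is admissible exactly when no variable is chosen infinitely often with both signs. Such a path exists exactly when the formula is satisfiable. ∎

### Proof of Lemma 5

A prefix-independent type is stationary and has $\mathrm{Pre}(S)=A^*$, so it is recurrent.

A stationary type is closed under taking suffixes, so $\mathrm{Pre}(S)$ is closed under taking factors. Suppose it has two modes and an unbounded number of mode changes. Then words of $\mathrm{Pre}(S)$ can be cut into arbitrarily many pieces that contain both modes. By (R3), some $c\in\mathrm{Pre}(S)$ contains both modes and has idempotent image. All powers of $c$ lie in $\mathrm{Pre}(S)$, so $S$ is recurrent. ∎

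### Proof of Theorem 3

*The PSPACE case.* By Theorem 2 and Lemma 6, it suffices to find a safety latch for a stationary recurrent type $S=X\cap F$ that is not prefix-independent. We have $\mathrm{Pre}(S)\ne A^*$. Otherwise $X$ would forbid no factor, and $S$ would equal $F$.

Work in the monoid $h(A^*)$. Consider the idempotents that are images of words in $\mathrm{Pre}(S)$ containing every mode. Recurrence provides one. Choose a $\preceq$-minimal one, $e=h(c)$, with $c$ such a word.

Call a word tolerated if it is a factor of a word with image $e$. Every letter is tolerated, and tolerated words lie in $\mathrm{Pre}(S)$. There is therefore a shortest word $\rho a$ that is not tolerated, with $a\in A$. Choose words with $h(\alpha\rho\beta)=h(\alpha'a\beta')=e$, and put

$$x_0=c\alpha\rho,\qquad y_0=\beta c,\qquad x_1=c\alpha',\qquad y_1=a\beta'c .$$

The products of blocks that lie in $\mathrm{Pre}(S)$ have a bounded number of clashes. Otherwise, (R3) gives a factor $d\in\mathrm{Pre}(S)$ with idempotent image that contains both $c$ and $\rho a$. Minimality then gives $e\preceq h(d)$, which makes $\rho a$ tolerated.

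Among the nonempty products of blocks in $\mathrm{Pre}(S)$, choose $z$ with the largest number of clashes. The word $z$ ends with $c$, and matched blocks have image $e$. Appending matched blocks therefore preserves the image of $z$, and hence membership in $\mathrm{Pre}(S)$. Appending a product with a clash leaves $\mathrm{Pre}(S)$, by maximality. Thus $(z,x_0,x_1,y_0,y_1)$ is a safety latch.

*The coNP case.* Hardness follows from Theorem 2. We show that existence of a witness in the graph of Lemma 2(1) is in NP. Each sensor of this graph is of one of two kinds.

- **Kind I.** Its type is prefix-independent and has no limit latch. This includes $A^\omega$.
- **Kind II.** Its type is $S$ or $\mathrm{cl}(S)$, where $S$ is LTL-definable with boundedly many mode changes.

LTL languages are aperiodic [23]. Hence there is a constant $p\geq1$ such that, for each $S$ in kind II, $ua^p\alpha\in S\Leftrightarrow ua^{p+1}\alpha\in S$ for all words $u,\alpha$ and modes $a$. The sets $\mathrm{Pre}(S)$ and $\mathrm{cl}(S)$ inherit this property.

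A certificate consists of an initial path $\rho$ of polynomial length and a strongly connected edge set $C$. The path must end at a vertex of $C$, the set $C$ must contain a target, and the following must hold.

1. For each sensor of kind I, some closed path traversing exactly the edges of $C$ has a good projection.
2. For each sensor $i$ of kind II, either $C$ has no edge of $i$ and $\pi_i(\rho)$ is admissible, or the edges of $i$ in $C$ carry exactly one mode $a$ and $\pi_i(\rho)a^\omega$ is admissible.

Both conditions can be checked in polynomial time. For condition 1, use the product from the proof of Theorem 1. The condition holds exactly when $C$ has no edge of the sensor, or some strongly connected component of the product contains an accepting state and a copy of every edge of $C$.

Given a certificate, Lemma 3 provides a guarantee in $C$ for each sensor of kind I. Follow $\rho$, then repeat a closed path in $C$ that contains all its edges and all these guarantees. The result is a witness.

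Conversely, take a witness, and let $C$ be the set of edges it uses infinitely often. Condition 1 follows from (∗).

For each sensor of kind II, divide its projection into maximal runs of equal modes. Mark the edge occurrences carrying the first $p$ letters of each run, or the whole run if it is shorter. There are $O(n)$ marks. Choose a prefix of the witness that contains all marks and after which only edges of $C$ occur.

Within each unmarked stretch of this prefix, delete cycles until the stretch is simple. The resulting path $\rho$ has polynomial length. For a sensor of kind II, the deletions only shorten runs that keep at least $p$ letters, so admissibility is preserved. After the last mark, such a sensor uses at most one mode. Hence condition 2 holds. ∎
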